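# Asymptotic Compatibility, Escape Rates and Ergodic Theorems for Gibbs Sampling with Improper Posteriors

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications.* Primary 60J22, 62F15; secondary 47A35, 65C05

*Key words and phrases.* Compatible Conditional Densities, Embedded Posteriors, Null Markov Chains, Products of Conditional Expectations, Separation

## Abstract

A systematic-scan Gibbs sampler can be run whenever the full conditionals of a function $g$ are proper, whether or not $g$ is integrable. We study its output through the *escape statistic* $S_n=\log^+\{g(\Phi_n)/q(\Phi_n)\}$, where $\Phi_n$ is the $n$th iterate and $q$ is any probability density. If $S_n=o(n)$, the Monte Carlo average of a bounded function agrees in the limit, almost surely, with each of its Rao–Blackwellized versions. Conversely, the smallest attainable linear growth rate of $S_n$ equals the supremum of the rates at which rival conditionals outperform the true ones in log likelihood on the output. If $S_n=o(n^{2/3})$ in probability, the full conditionals of the law of $\Phi_n$ itself converge to those of $g$ in mean total variation. These results require no recurrence, symmetry or smoothness, and neither $o$ can be replaced by $O$. Under a uniform minorization condition and tightness, they imply that a proper posterior embedded in an improper one is recovered, even if the corresponding subchain is not Markov. We also find the limit of the sampler, with rates, for flat-prior logistic regression under separation or rank deficiency, provided that no covariate vanishes on all of the non-separated observations.

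## 1. Introduction

Suppose that a Gibbs chain $\Phi_0,\Phi_1,\ldots$ is built from the full conditionals of a nonnegative function $g$. When $g$ is integrable, the use of the chain is justified by a law of large numbers and by convergence in total variation. Hobert and Casella (1998) showed that the chain is null when $g$ is not integrable, and that averages of bounded nonnegative functions vanishing at infinity then have lower limit zero. They asked what happens to the averages of other functions, expecting many of these to behave badly as well. The following example shows that the answer depends on more than impropriety.

**Example 1.** Put $\theta=x_1-x_2$ and $\alpha=x_1+x_2$, and let
$$g(x_1,x_2)=e^{-\theta^2/2}\,w(\alpha),\tag{1.1}$$
where $\log w$ is Lipschitz and $w$ is not integrable. Think of $\theta$ as an identified parameter with posterior $\mathrm N(0,1)$, and of $w$ as the prior of an unidentified one. Update $x_1$ and then $x_2$. If $w\equiv1$, the successive values $\theta_n$ are iid $\mathrm N(0,1)$. If $w(\alpha)=e^{c\alpha}$, they are iid $\mathrm N(-c,1)$, so the output is just as stable but has a different limit. For a prior such as $w(\alpha)=2+\sin\alpha$, the transitions of $\theta_n$ depend on $\alpha_n$, which never settles down, and it is not obvious that there is a limit at all.

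The use of the stable part of an improper Gibbs chain was suggested by Besag, Green, Higdon and Mengersen (1995). Gelfand and Sahu (1999) called its intended limit an *embedded posterior*. Meng and van Dyk (1999) and Liu and Wu (1999) designed fast algorithms on this principle, and Hobert (2001) studied how positive recurrent subchains arise from null chains. To our knowledge, the arguments that identify the limit with the embedded posterior rely on Gaussian calculations or on a special structure, usually a group invariance, that makes the subchain Markov. Lavine (2003) bounds the limiting law of more general subchains. Athreya and Roy (2014) treat functions that are integrable against $g$, a class which contains no nontrivial function of $\theta$ alone in Example 1. Lindqvist and Taraldsen (2018) question whether embedded posteriors are meaningful at all.

We give versions of both classical limit theorems that apply to every $g$ with proper conditionals. Their conclusion is that the output becomes compatible with the conditionals, in a sense made precise in Section 2. Their only hypothesis concerns
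$$S_n=\log^+\frac{g(\Phi_n)}{q(\Phi_n)},\tag{1.2}$$
where $q$ is a probability density chosen by the user. For instance, if $g$ is bounded on $\mathbb R^d$ and $q$ is a Cauchy density, then $S_n=o(n)$ whenever $|\Phi_n|$ grows subexponentially.

Section 3 contains the main results. Averages are asymptotically compatible with the conditionals when $S_n=o(n)$ (Theorem 1), and this has an exact converse in terms of likelihood ratios (Theorem 2). The law of $\Phi_n$ is asymptotically compatible when $S_n=o(n^{2/3})$ in probability (Theorem 3). Under minorization and tightness conditions, the same two growth rates give convergence to an embedded posterior (Theorem 5). Both are sharp (Theorem 6), so the two classical theorems have different thresholds when the posterior is improper. In Example 1, the averages converge to those of $\mathrm N(0,1)$ if $\log\int_{-r}^r w=o(r)$, and $\theta_n\to\mathrm N(0,1)$ in total variation if $\log\int_{-r}^r w=o(r^{4/5})$. Section 4 applies the theory to logistic regression.

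The proof of Theorem 1 combines the forward and backward martingales of Lyons and Zheng (1988) with a form of the integral fluctuation theorem of statistical physics (Seifert 2005). The rate in Theorem 2 is an analogue of the entropy of a random walk (Kaimanovich and Vershik 1983; Benjamini, Duminil-Copin, Kozma and Yadin 2015). Theorem 3 is harder. It rests on an $L^p$ estimate for products of conditional expectations, with the sharp dependence on $p$ as $p\downarrow1$, which is proved in the Appendix.

## 2. Approximate Compatibility of Conditional Densities

### 2.1. The Problem

Let $(A_i,\mathcal B_i,\mu_i)$, $i=1,\ldots,m$, be $\sigma$-finite measure spaces, with $m\ge2$, and let $(A,\mathcal B,\mu)$ be their product. Let $g:A\to[0,\infty)$ be measurable and put $\pi(dx)=g(x)\mu(dx)$. The state space is $A_+=\{g>0\}$, assumed nonempty. Our only standing assumption on $g$ is that $0<\int g(x)\mu_i(dx_i)<\infty$ for all $i$ and all $x\in A_+$. The conditionals
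$$f_i(x_i|x_{-i})=\frac{g(x)}{\int g(x)\,\mu_i(dx_i)}$$
are then functionally compatible in the sense of Hobert and Casella (1998), although we do not require positivity.

Let $P_i$ be the Markov kernel that redraws $x_i$ from $f_i$. The function $P_i\psi$ does not depend on $x_i$, and the measure $\pi(dx)P_i(x,dy)$ is symmetric. Hence $P_i$ is a contractive projection on every $L^p(\pi)$, and
$$\int \varphi\,P_i\psi\,d\pi=\int\psi\,P_i\varphi\,d\pi.\tag{2.1}$$
A *$\pi$-density* is a function $h\ge0$ with $\int h\,d\pi=1$. If the state has $\pi$-density $h$ before $x_i$ is redrawn, it has $\pi$-density $P_ih$ afterwards. All norms are taken with respect to $\pi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. The Defect of a Density

**Definition 1.** The *defect* of $h\in L^1(\pi)$ is
$$\Delta(h)=\sum_{i=1}^m\|h-P_ih\|_1 .$$
A sequence of $\pi$-densities $h_n$ is *asymptotically compatible* with $f_1,\ldots,f_m$ if $\Delta(h_n)\to0$.

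For a $\pi$-density $h$, the $i$th term is the mean, under the proper joint density $hg$, of the $L^1$ distance between the $i$th conditional of $hg$ and $f_i$. Thus the conditionals are compatible exactly when some $\pi$-density has defect zero. The next lemma will allow inequalities for the defect to be applied along a single run of the chain.

**Lemma 1.** *Let $\chi$ be bounded and measurable, and suppose that $\int\chi h\,d\pi\le C\Delta(h)$ for every $\pi$-density $h$. Then there are bounded functions $\psi_1,\ldots,\psi_m$ such that $\chi\le\sum_i(\psi_i-P_i\psi_i)$, $\pi$-a.e.*

*Proof.* Consider the functions $\sum_i(\psi_i-P_i\psi_i)-\varphi$ in $L^\infty(\pi)$ with $\|\psi_i\|_\infty\le C$ and $\varphi\ge0$. They form a convex set, which is weak\* closed because it is the sum of a weak\* compact set and a weak\* closed one. If $\chi$ were not in this set, the separation theorem and (2.1) would give $h\in L^1(\pi)$ with
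$$\int\chi h\,d\pi>C\Delta(h)-\int\varphi h\,d\pi\quad\text{for all bounded }\varphi\ge0 .$$
This forces $h\ge0$ and $h\neq0$. Normalizing $h$ and taking $\varphi=0$ contradicts the hypothesis. □

## 3. The Gibbs Markov Chain

### 3.1. Construction

One sweep updates $x_1,\ldots,x_m$ in that order. Write $\Phi_{k,j}$ for the state reached from $\Phi_k$ after $j$ updates, so that $\Phi_{k,0}=\Phi_k$ and $\Phi_{k,m}=\Phi_{k+1}$. We assume that $\Phi_0$ has a $\pi$-density $h_0$. This costs nothing: if the chain is started at a fixed point, let $\Phi_0$ be the state after one sweep. The $\pi$-density of $\Phi_n$ is
$$h_n=T^nh_0,\qquad T=P_m\cdots P_1 .$$

Fix a probability density $q$ with respect to $\mu$, define $S_n\in[0,\infty]$ by (1.2), and put $H=\log^+h_0(\Phi_0)$, which is almost surely finite. Note that
$$\pi\{g/q\le e^s\}\le e^s.\tag{3.1}$$
Thus $S_n$ measures the logarithm of the posterior mass of a region containing $\Phi_n$.

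### 3.2. A Law of Large Numbers and Its Converse

A newly drawn coordinate follows its conditional by construction. The question is whether it still does so, given the current values of the other coordinates, just before it is overwritten.

**Lemma 2.** *(a) Let $r_j\ge0$ and $u\ge0$ satisfy $P_jr_j\le1$ for all $j$ and $\int u\,d\pi\le1$. Then*
$$\mathbf E\Big[\frac{u(\Phi_n)}{h_0(\Phi_0)}\prod_{k=0}^{n-1}\prod_{j=1}^m r_j(\Phi_{k,j-1})\Big]\le1 .$$

*(b) Let $\chi_1,\ldots,\chi_m$ satisfy $P_je^{\lambda\chi_j}\le e^{\lambda^2/2}$ for all real $\lambda$, and put*
$$U_n=\sum_{k<n}\sum_j\chi_j(\Phi_{k,j-1}),\qquad V_n=\sum_{k<n}\sum_j\chi_j(\Phi_{k,j}).$$
*For $0<\delta<1$, each of $U_n^2$ and $V_n^2$ exceeds $4mn\{S_n+H+\log(3/\delta)\}$ with probability at most $\delta/2$.*

*Proof.* (a) Let $W_j\psi=r_jP_j\psi$. The expectation is at most $\int(W_1\cdots W_m)^nu\,d\pi$. For $\psi\ge0$, (2.1) gives $\int W_j\psi\,d\pi=\int\psi P_jr_j\,d\pi\le\int\psi\,d\pi$, and the claim follows.

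(b) Take $r_j=e^{\lambda\chi_j-\lambda^2/2}$ and $u=q/g$ in (a) to obtain
$$\mathbf E\exp(\lambda U_n-mn\lambda^2/2-S_n-H)\le1 .$$
Averaging over $\lambda\sim\mathrm N(0,1/(mn))$ gives $\mathbf E\exp\{U_n^2/(4mn)-S_n-H\}\le\sqrt2$. By Markov's inequality, the probability in question is at most $\sqrt2\,\delta/3<\delta/2$. For $V_n$, successive conditioning gives $\mathbf E\exp(\lambda V_n-mn\lambda^2/2)\le1$, and the same argument applies. □

**Theorem 1.** *Let $\psi:A_+\to[0,1]$ be measurable. For every $i$, $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\Big|\frac1n\sum_{k<n}\psi(\Phi_k)-\frac1n\sum_{k<n}P_i\psi(\Phi_k)\Big|\le4\sqrt{\frac{m\{S_n+H+\log(3/\delta)\}}{n}} .\tag{3.2}$$
*Consequently, for every bounded measurable $\psi$, the left-hand side is almost surely $O\big(\sqrt{(S_n+\log n)/n}\big)$. In particular, it tends to zero almost surely on the event $\{S_n/n\to0\}$.*

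*Proof.* Put $\chi=\psi-P_i\psi$ and $\chi_j=\chi-P_j\chi$, so that $\chi_i=\chi$. Since $|\chi|\le1$, Hoeffding's lemma gives $P_je^{\lambda\chi_j}\le e^{\lambda^2/2}$. The $j$th update does not change the value of $P_j\chi$. Telescoping from $\Phi_{k,0}$ to $\Phi_{k,i-1}$ therefore yields
$$\chi(\Phi_k)=\sum_{j\le i}\chi_j(\Phi_{k,j-1})-\sum_{j<i}\chi_j(\Phi_{k,j}).$$
Sum over $k$ and apply Lemma 2(b) to each of the two terms, with the unused $\chi_j$ set to zero. This proves (3.2). For the rest, take $\delta=n^{-2}$ and use the Borel–Cantelli lemma. □

Each $\Phi_k$ has a $\pi$-density, so Theorem 1 shows that any $\chi$ satisfying the hypothesis of Lemma 1 obeys
$$\Big(\frac1n\sum_{k<n}\chi(\Phi_k)\Big)^+=O\Big(\sqrt{(S_n+\log n)/n}\Big)\quad\text{a.s.}\tag{3.3}$$

We now turn to the converse. Define the (possibly random) *escape rate*
$$\gamma=\limsup_{n\to\infty}\,-\frac1n\log h_n(\Phi_n).$$
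Given any rival set of conditional densities $\tilde f=(\tilde f_1,\ldots,\tilde f_m)$, compare it with the true set on the values about to be overwritten:
$$\Lambda(\tilde f)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_{j=1}^m\log\frac{\tilde f_j}{f_j}(\Phi_{k,j-1}).$$

**Theorem 2.** *(a) For every $q$, $\limsup S_n/n\ge\gamma$ a.s., with equality a.s. for some $q$.*

*(b) For every $\tilde f$, $\Lambda(\tilde f)\le\gamma$ a.s. For every $\epsilon>0$ there is an $\tilde f$ with $\Lambda(\tilde f)\ge\gamma-\epsilon$ a.s.*

*Hence $S_n/n\to0$ a.s. for some $q$ if and only if $\Lambda(\tilde f)\le0$ a.s. for every $\tilde f$.*

*Proof.* Apply Lemma 2(a) with $r_j=\tilde f_j/f_j$ and $u=h_n$. By Markov's inequality and the Borel–Cantelli lemma, the variable inside the expectation is eventually at most $n^2$. Hence $\Lambda(\tilde f)\le\gamma$. Taking $\tilde f=f$ shows that $\gamma\ge0$.

If $u\ge0$ and $\int u\,d\pi\le1$, then $\mathbf E[u(\Phi_n)/h_n(\Phi_n)]\le1$, and the same reasoning gives
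$$\limsup_{n\to\infty}\,-\frac1n\log u(\Phi_n)\ge\gamma\quad\text{a.s.}\tag{3.4}$$
With $u=q/g$ this is the inequality in (a). Equality holds for $q=g\sum_{n\ge0}h_n/\{(n+1)(n+2)\}$.

Finally, put $G_0=(1-e^{-\epsilon})\sum_{n\ge0}e^{-\epsilon n}h_n$ and $G_j=P_jG_{j-1}$. These are $\pi$-densities, and $G_m=TG_0\le e^\epsilon G_0$. Let $\tilde f_j=f_jG_{j-1}/G_j$ where $0<G_j<\infty$, and $\tilde f_j=f_j$ elsewhere. This is a conditional density. Since $G_j$ is integrable and dominates a multiple of the $\pi$-density of $\Phi_{k,j}$, we have $0<G_j(\Phi_{k,j})<\infty$ a.s. Also $G_j(\Phi_{k,j-1})=G_j(\Phi_{k,j})$ for $j\ge1$. Therefore
$$\prod_{j=1}^m\frac{\tilde f_j}{f_j}(\Phi_{k,j-1})=\frac{G_0(\Phi_k)}{G_m(\Phi_{k+1})}\ge e^{-\epsilon}\frac{G_0(\Phi_k)}{G_0(\Phi_{k+1})}.$$
Multiply over $k<n$ and apply (3.4) with $u=G_0$. □

### 3.3. Convergence Without Averaging

**Theorem 3.** *There is a constant $C$, depending only on $m$, such that for all $n\ge1$ and $s\ge2$,*
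$$\Delta(h_n)\le C\Big\{\frac{s^{3/4}}{\sqrt n}+\mathbf P(S_n>s)+\mathbf P(H>s)\Big\}.\tag{3.5}$$
*In particular, if $S_n/n^{2/3}\to0$ in probability, the laws of $\Phi_n$ are asymptotically compatible with $f_1,\ldots,f_m$.*

*Proof.* Let $p=s/(s-1)$. Theorem 8 in the Appendix states that
$$\|(I-P_i)T^nh\|_p\le Cs^{3/4}n^{-1/2}\|h\|_p .\tag{3.6}$$
Put $h=h_0\mathbf 1\{h_0\le e^s\}$ and $B=\{g/q\le e^s\}$. Then $\|h_0-h\|_1=\mathbf P(H>s)$ and $\|h\|_p\le\|h\|_1^{1/p}\|h\|_\infty^{1/s}\le e$. By (3.1), $\pi(B)^{1/s}\le e$. Since $h_n-P_ih_n$ has integral zero, Hölder's inequality gives
$$\begin{aligned}\tfrac12\|h_n-P_ih_n\|_1&=\int(h_n-P_ih_n)^+d\pi\\&\le\int_{B^c}h_n\,d\pi+2\|h_0-h\|_1+\pi(B)^{1/s}\|(I-P_i)T^nh\|_p .\end{aligned}$$
The first term on the right is $\mathbf P(S_n>s)$, so (3.5) follows from (3.6). For the last assertion, choose $s_n\to\infty$ with $s_n=o(n^{2/3})$ and $\mathbf P(S_n>s_n)\to0$. □

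### 3.4. Conditions on the Posterior

The growth of $S_n$ can often be read off from the rate at which the integral of $g$ diverges. Let $\rho:A_+\to[0,\infty)$ be measurable, and suppose that
$$v(r)=\log^+\pi\{\rho\le r\}$$
is finite for all $r$. Call $\rho$ *sub-Gaussian* if, for some $C$,
$$P_j\rho<\infty\quad\text{and}\quad P_je^{\lambda(\rho-P_j\rho)}\le e^{C\lambda^2}\qquad\text{for all }j\text{ and all real }\lambda .$$
Part (b) below is an estimate of Carne–Varopoulos type (Carne 1985; Mathieu 2006).

**Theorem 4.** *There is a $q$ for which the following hold, with $\rho_n=\rho(\Phi_n)$.*

*(a) $S_n\le v(\rho_n+1)+2\log(\rho_n+1)+1$.*

*(b) Suppose that $\rho$ is sub-Gaussian and $0<b\le1$. If $v(r)=O(r^b)$, then $S_n=O(n^{b/(2-b)})$ a.s., and the same is true with $o$ in place of both $O$'s. In particular, $v(r)=o(r)$ gives $S_n=o(n)$, and $v(r)=o(r^{4/5})$ gives $S_n=o(n^{2/3})$.*

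*Proof.* The function $u=\sum_{l\ge1}l^{-2}e^{-v(l)}\mathbf 1\{\rho\le l\}$ satisfies $0<\int u\,d\pi<e$. Take $q$ proportional to $gu$. Retaining only the term $l=\lfloor\rho_n\rfloor+1$ proves (a).

For (b), put $\chi_j=\rho-P_j\rho$, so that $\rho_n-\rho_0=V_n-U_n$. After rescaling, Lemma 2(b) with $\delta=n^{-2}$ shows that $\rho_n^2\le KnL_n$ for all $n\ge2$, where $L_n=S_n+\log n$ and $K$ is an a.s. finite random variable. Suppose that the right-hand side of (a) is at most $\eta\rho_n^b+C_\eta$. Then
$$L_n\le\eta(KnL_n)^{b/2}+C_\eta+\log n .$$
Thus either $L_n\le2(C_\eta+\log n)$ or $L_n\le(2\eta)^{2/(2-b)}(Kn)^{b/(2-b)}$. If $v(r)=O(r^b)$ this holds for some $\eta$, and if $v(r)=o(r^b)$ it holds for every $\eta>0$. □

**Example 2.** Part (a) gives $S_n=O(\log n)$ whenever $\pi\{\rho\le r\}$ and $\rho_n$ both grow polynomially. Consider three iid $\mathrm N(\mu,\sigma^2)$ observations with a flat prior on $(\mu,\sigma^2)$, and let $R=\sum(y_i-\bar y)^2>0$. The marginal posterior of $\sigma^2$ is proportional to $\sigma^{-2}e^{-R/(2\sigma^2)}$, so $\rho=\log(1+\sigma^2)$ has $\pi\{\rho\le r\}=O(r)$. The chain satisfies $\sigma_{n+1}^2=(R+\sigma_n^2Z_n^2)/\tilde Z_n^2$, with independent standard normal $Z_n$ and $\tilde Z_n$. Hence $\rho_{n+1}-\rho_n\le\log\{1+(R+Z_n^2)/\tilde Z_n^2\}$, and $\rho_n=O(n)$ a.s. This chain is Hobert and Casella's example of one that visibly diverges. Nevertheless $S_n=O(\log n)$, far below both thresholds.

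### 3.5. Embedded Posteriors

**Definition 2.** A probability measure $\nu$ on $\Theta$ is an *embedded posterior* if some bimeasurable bijection $x\mapsto(\theta,\alpha)$ carries $\pi$ to $\nu\times\omega$, with $\omega$ $\sigma$-finite. A measurable set $\Theta'\subseteq\Theta$ is *uniformly small* if there are $\ell\ge1$ and $\epsilon>0$ with the following property: for all $\theta,\theta'\in\Theta'$ and all $\alpha$, the laws after $\ell$ sweeps from $(\theta,\alpha)$ and from $(\theta',\alpha)$ dominate a common measure of mass $\epsilon$.

The coordinates $(\theta,\alpha)$ need bear no relation to the blocks of the sampler, and the transitions of $\theta$ may depend on $\alpha$. Write $(\theta_n,\alpha_n)$ for the coordinates of $\Phi_n$.

**Theorem 5.** *Let $\nu$ be an embedded posterior, and let $\Theta_1\subseteq\Theta_2\subseteq\cdots$ be uniformly small sets with union $\Theta$.*

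*(a) For each bounded measurable $\psi$, $n^{-1}\sum_{k<n}\psi(\theta_k)\to\int\psi\,d\nu$ almost surely on the event that*
$$S_n/n\to0\quad\text{and}\quad\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf 1\{\theta_k\notin\Theta_j\}=0 .$$

*(b) If $S_n/n^{2/3}\to0$ in probability and $\lim_j\limsup_n\mathbf P(\theta_n\notin\Theta_j)=0$, then the law of $\theta_n$ converges to $\nu$ in total variation.*

In each part, the tightness condition is also necessary for the conclusion.

*Proof.* Fix $j$, with its constants $\ell$ and $\epsilon$, and let $K$ be the kernel of $\ell$ sweeps. For a $\pi$-density $h$, put $D(x)=\int K(x,dy)|h(x)-h(y)|$. An update of $x_i$ leaves $P_ih$ unchanged, so
$$\iint\pi(dx)P_i(x,dy)|h(x)-h(y)|\le2\|h-P_ih\|_1 .$$
Every update preserves $\pi$, so the triangle inequality gives $\int D\,d\pi\le2\ell\Delta(h)$. For $\theta,\theta'\in\Theta_j$, integrating the triangle inequality against the common measure gives
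$$\epsilon\,|h(\theta,\alpha)-h(\theta',\alpha)|\le D(\theta,\alpha)+D(\theta',\alpha).$$
Let $\kappa(\theta)=\int h(\theta,\alpha)\,\omega(d\alpha)$. The integral of $\{\kappa(\theta)-\kappa(\theta')\}^+$ over $\Theta_j\times\Theta_j$ is then at most $2\ell\Delta(h)/\epsilon$. Hence, for $0\le\psi\le1$,
$$\begin{aligned}\int\psi\kappa\,d\nu-\int\psi\,d\nu&\le\iint\{\kappa(\theta)-\kappa(\theta')\}^+\nu(d\theta)\nu(d\theta')\\&\le\frac{2\ell}{\epsilon}\Delta(h)+\int_{\Theta_j^c}\kappa\,d\nu+\nu(\Theta_j^c).\end{aligned}\tag{3.7}$$
For (b), take $h=h_n$, use Theorem 3, and let $j\to\infty$. For (a), observe that (3.7) is the hypothesis of Lemma 1 for
$$\chi=\psi(\theta)-\int\psi\,d\nu-\mathbf 1\{\theta\notin\Theta_j\}-\nu(\Theta_j^c).$$
Apply (3.3), let $j\to\infty$, and repeat with $1-\psi$. □

**Example 1 cont.** Let $L$ be the Lipschitz constant of $\log w$. Given $x_1$, the density of $\theta$ is proportional to $e^{-\theta^2/2}w(2x_1-\theta)$. Given $x_2$, it is proportional to $e^{-\theta^2/2}w(2x_2+\theta)$. In both cases it lies between $ce^{-\theta^2/2-L|\theta|}$ and $Ce^{-\theta^2/2+L|\theta|}$, uniformly in the conditioning variable.

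The upper bound gives both tightness conditions, the first through the strong law for bounded martingale differences. It also shows that $\rho=|\alpha|$ is sub-Gaussian, since $\rho$ is within $|\theta|$ of both $2|x_1|$ and $2|x_2|$. By the lower bound, from any state with $|\theta|\le j$ the new $x_1$ has density at least $c_j>0$ on $[\alpha/2,\alpha/2+1]$. The rest of the sweep depends only on this $x_1$, so $[-j,j]$ is uniformly small. Theorems 4 and 5 now give the two conclusions stated in the Introduction.

### 3.6. Sharpness of the Two Thresholds

**Theorem 6.** *Let $c>0$. For each of (a) and (b) below, there is a two-variable Gibbs sampler, with a sub-Gaussian $\rho$ and a choice of $q$, for which the uniform law on $\Theta=\{0,1\}$ is an embedded posterior, $\Theta$ is uniformly small, and:*

*(a) $v(r)\le cr+O(1)$ and $\limsup S_n/n\le c$, but $\liminf n^{-1}\sum_{k<n}\mathbf 1\{\theta_k=0\}>1/2$ a.s.;*

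*(b) $v(r)=O(r^{4/5})$ and $S_n=O(n^{2/3})$ a.s., but $\limsup\mathbf P(\theta_n=0)>1/2$.*

*Proof.* Let $1=w_0\le w_1\le\cdots$ and $w_{-1}=0$. On pairs of nonnegative integers, put $\theta=x_1-x_2$, $\alpha=x_2$ and
$$g(x_1,x_2)=w_\alpha\,\mathbf 1\{\theta\in\{0,1\}\}.$$
Start at $(0,0)$. The first update draws $\theta$ uniformly and keeps $\alpha$, so $\Theta$ is uniformly small. The function $\rho=\alpha$ is sub-Gaussian because it varies by at most one under each conditional. Take $q$ from Theorem 4.

Put $b_k=w_k/(w_{k-1}+w_k)\ge1/2$. Then $\alpha_n$ is a birth and death chain which moves up from $k$ with probability $a_k=b_{k+1}/2$ and down with probability $d_k=(1-b_k)/2$. Moreover,
$$\mathbf P(\theta_{n+1}=0\mid\Phi_0,\ldots,\Phi_n)=\tfrac12(b_{\alpha_n}+b_{\alpha_n+1}).\tag{3.8}$$

For (a), take $w_k=e^{ck}$. The bound on $S_n$ follows from Theorem 4(a) and $\alpha_n\le n$. The right-hand side of (3.8) is at least $e^c/(1+e^c)>1/2$, and the strong law for bounded martingale differences completes the argument.

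For (b), call $k$ *steep* if $32^j\le k\le32^j+16^j$ for some $j\ge1$. For $k\ge1$, set
$$\log(w_k/w_{k-1})=\begin{cases}1&\text{if }k\text{ is steep,}\\k^{-1/5}&\text{otherwise.}\end{cases}$$
Then $v(r)=O(r^{4/5})$, and $S_n=O(n^{2/3})$ a.s. by Theorem 4. We show that the chain crosses each steep stretch at a nearly predictable time.

Let $W_k=w_0+\cdots+w_k$. Comparison with a geometric series gives $W_k\le2(k+1)^{1/5}w_k$. Let $M_k$ and $Q_k$ be the first two moments of the passage time of $\alpha_n$ from $k$ to $k+1$, with $M_{-1}=Q_{-1}=0$. Conditioning on the first step gives
$$a_kM_k=1+d_kM_{k-1},\qquad a_kQ_k=2M_k-1+2d_kM_{k-1}M_k+d_kQ_{k-1}.$$
Since $w_kd_k=w_{k-1}a_{k-1}$, it follows that
$$w_ka_kM_k=W_k,\qquad w_ka_kQ_k\le2\sum_{i\le k}w_iM_i(1+M_{i-1}).$$
As $a_k\ge1/4$, we obtain $M_k=O(k^{1/5})$ and $Q_k=O(k^{3/5})$. The hitting time $\tau_k$ of $k$ is a sum of independent passage times, so $\operatorname{Var}\tau_k=O(k^{8/5})$.

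Now let $k=32^j$ and $l=16^j=k^{4/5}$. For $0\le i<l$ we have $W_{k+i}\le(2+Ck^{1/5}e^{-i})w_{k+i}$, and hence $\mathbf E(\tau_{k+l}-\tau_k)=O(l)$. Both hitting times have standard deviation $O(l)$. By Chebyshev's inequality, some deterministic interval of at most $Cl$ integers contains both with probability at least $1/2$, where $C$ does not depend on $j$. On that event, $\alpha_n\in[k,k+l)$ for at least $l$ times $n$ in the interval.

Thus $\mathbf P(k\le\alpha_n<k+l)\ge1/(2C)$ for some $n$, and necessarily $n\ge k$. The right-hand side of (3.8) equals $e/(1+e)$ on $[k,k+l)$ and is at least $1/2$ elsewhere. Letting $j\to\infty$ proves (b). □

In these examples $P_1\mathbf 1\{\theta=0\}=1/2$. The asymptotic compatibility asserted by Theorem 1 therefore fails in (a), and that asserted by Theorem 3 fails in (b). In (b) the averages do converge to the right answer, by Theorem 5(a), although the law of $\theta_n$ does not. Part (b) also shows that the exponent $3/4$ in (3.5) and (3.6) cannot be lowered, as one sees by taking $s=n^{2/3}\log n$.

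## 4. A Gibbs Sampling Application

Consider logistic regression with a flat prior on the coefficient vector $x\in\mathbb R^m$, and update one coefficient at a time. Let $z_j$ be the $j$th covariate vector if the $j$th response is 1, and its negative otherwise. With $F(t)=1/(1+e^{-t})$,
$$g(x)=\prod_jF(z_j'x).$$
Call observation $j$ *separated* if some vector $d$ has $z_j'd>0$ and $z_l'd\ge0$ for all $l$ (compare Albert and Anderson 1984). Let $J_1$ be the set of separated observations and $J_0$ its complement. By adding such vectors, we may fix $d$ with
$$z_j'd\ge1\quad(j\in J_1),\qquad z_j'd=0\quad(j\in J_0).\tag{4.1}$$
If $J_1$ is nonempty or the design is rank deficient, then $g$ is nondecreasing in some direction and the posterior is improper.

Let $\Theta$ be the span of $\{z_j:j\in J_0\}$, and let $\theta=\theta(x)$ be the orthogonal projection of $x$ onto $\Theta$. Put
$$g_0(\theta)=\prod_{j\in J_0}F(z_j'\theta),\qquad M(x)=\sum_{j\in J_1}\{1-F(z_j'x)\}.$$
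Thus $g_0$ is the likelihood of the limiting conditional model of Geyer (2009), and $M$ is the total misfit of the separated observations.

If $\theta\in\Theta$ has $z_j'\theta\ge0$ for all $j\in J_0$, then consideration of $\theta+td$ for large $t$ shows that these products all vanish, so $\theta=0$. By compactness of the unit sphere and the bound $F(t)\le e^t$,
$$g(x)\le g_0(\theta)\le e^{-c|\theta|}.\tag{4.2}$$
Let $\nu$ be the probability measure on $\Theta$ with density proportional to $g_0$. In general $\pi$ does not factor as in Definition 2, and $\theta_n=\theta(\Phi_n)$ is not a Markov chain.

**Theorem 7.** *Suppose that each of the $m$ covariates is nonzero for at least one observation in $J_0$. Then the full conditionals are proper and, from any starting point,*
$$\|\mathrm{Law}(\theta_n)-\nu\|_{TV}+\mathbf E\,M(\Phi_n)=O\big((\log n)^{3/4}/\sqrt n\big).$$
*Moreover, for every bounded measurable $\psi$, almost surely,*
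$$\Big|\frac1n\sum_{k<n}\psi(\theta_k)-\int\psi\,d\nu\Big|+\frac1n\sum_{k<n}M(\Phi_k)=O\big(\sqrt{(\log n)/n}\big).$$

*Proof.* The hypothesis says that $\theta(e_i)\ne0$ for each coordinate vector $e_i$. By (4.2), the conditionals are proper.

We first bound $S_n$. The function $\log g$ is Lipschitz, with constant $L$ say, so $f_i(t|x_{-i})\le e^{2L|x-y|}f_i(t|y_{-i})$. The law of the chain from the end of the first sweep onward is therefore at most $e^{2mL}$ times the law obtained by drawing the starting point uniformly from the unit ball around it. For this second chain, the $\pi$-densities of all intermediate states are bounded by one constant. In particular, $h_0$ is bounded.

Suppose that $|\Phi_n|>n^2$ in the second chain, with $n$ large. Then one of the first $m(n+1)$ updates, of coordinate $i$ say, starts from a point with $|x|\le n^2$ and moves a distance of at least $n/(2m)$. At one of its two endpoints, $|\theta|\ge cn$. By the symmetry of $\pi(dx)P_i(x,dy)$ and (4.2), a given update does this with probability at most
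$$C\,\pi\{|x_{-i}|\le n^2,\ |\theta|\ge cn\}\le Cn^{2(m-1)}e^{-c'n}.$$
Hence $\mathbf P(|\Phi_n|>n^2)$ is exponentially small, for both chains. Take $q(x)\propto(1+|x|)^{-m-1}$. Since $g\le1$,
$$\mathbf P(S_n>C\log n)=O(e^{-cn}).\tag{4.3}$$

Next we bound the quantities of interest by the defect. Let $h$ be any $\pi$-density and define
$$R_a\psi(x)=\psi(x+a)\,g(x+a)/g(x).$$
Then $R_{a+b}=R_aR_b$ and $\|R_a\psi\|_\infty\le e^{L|a|}\|\psi\|_\infty$. When $a$ is a multiple of $e_i$, we have $P_iR_a\psi=P_i\psi$, and so
$$\int(R_a\psi-\psi)h\,d\pi=\int(R_a\psi-\psi)(h-P_ih)\,d\pi .$$
Changing one coordinate at a time, as in the factorization of Besag (1974), gives
$$\Big|\int(R_a\psi-\psi)h\,d\pi\Big|\le C\|\psi\|_\infty\Delta(h),\tag{4.4}$$
uniformly for $a$ in bounded sets. We combine this with the identity
$$\frac{F(t+b)}{F(t)}-1=\frac{e^{-t}(1-e^{-b})}{1+e^{-t-b}}.\tag{4.5}$$
By (4.1) and (4.5), $R_d1-1\ge(1-e^{-1})M$. Therefore
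$$\int Mh\,d\pi\le C\Delta(h).\tag{4.6}$$

For $a\in\Theta$ with $|a|\le1$, (4.5) also shows that
$$\Big|\frac{g(x+a)}{g(x)}-\frac{g_0(\theta+a)}{g_0(\theta)}\Big|\le CM(x).$$
Let $\kappa$ be the $\nu$-density of $\theta$ under $h\,d\pi$. Apply (4.4) to functions $\psi$ of $\theta$, use (4.6) to replace the first ratio by the second, and change variables. Taking the supremum over $|\psi|\le1$ yields
$$\int|\kappa(\theta-a)-\kappa(\theta)|\,\nu(d\theta)\le C\Delta(h),\qquad a\in\Theta,\ |a|\le1 .\tag{4.7}$$

Let $\tilde\kappa$ be the convolution of $\kappa$ with a smooth probability density supported in the unit ball of $\Theta$. Both $|\tilde\kappa-\kappa|$ and $|\nabla\tilde\kappa|$ are at most $C\int_{|a|\le1}|\kappa(\theta-a)-\kappa(\theta)|\,da$. Every log-concave probability measure, and in particular $\nu$, satisfies Cheeger's inequality: there is a $C$ such that
$$\int\Big|\varphi-\int\varphi\,d\nu\Big|\,d\nu\le C\int|\nabla\varphi|\,d\nu$$
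for all smooth integrable $\varphi$ (Kannan, Lovász and Simonovits 1995; Bobkov 1999). Applying it to $\tilde\kappa$ and using (4.7), we obtain
$$\int|\kappa-1|\,d\nu\le C\Delta(h).\tag{4.8}$$

The first assertion follows from (4.6) and (4.8) with $h=h_n$, together with (4.3) and Theorem 3 with $s=C\log n$. For the second, (4.6) and (4.8) verify the hypothesis of Lemma 1 for $\chi=M$ and for $\chi=\pm\{\psi(\theta)-\int\psi\,d\nu\}$. By (4.3), $S_n=O(\log n)$ a.s., and (3.3) completes the proof. □

In the limit, then, the sampler fits the separated observations perfectly and samples the proper posterior determined by the remaining ones.

## 5. Concluding Remarks

Propriety determines whether a Gibbs chain is positive recurrent. Whether its output respects the conditionals is governed by a different quantity, the speed at which the chain moves out through the posterior mass. This distinction has a practical side. Numerical diagnostics for propriety have generally been regarded as infeasible (see Lindqvist and Taraldsen 2018), but the bound (3.2) can be computed from the unnormalized $g$, the initial density, and the first and last iterates. It holds whether or not the posterior is proper.

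The results have limits. Asymptotic compatibility does not by itself single out a limiting distribution. That takes an inequality such as (3.7) or (4.8), and without some local mixing the chain may still be stuck. When a limit exists, it need not answer the user's question. In Section 4 it gives the separated responses probability one, so the case for checking propriety remains. The converse in Theorem 2 concerns likelihood ratios, and particular averages may be correct even when $\gamma>0$. Finally, the proofs use the fact that each update is a projection, and we make no claim about samplers containing Metropolis or overrelaxed steps.

## 6. Appendix

We prove (3.6). Throughout, $N=m+1$, $s\ge2$ and $p=s/(s-1)$. The spaces $L^p(\pi)$ are complex, and constants depend only on $m$.

For fixed $p$, it is known that products of conditional expectations satisfy $\|(I-T)T^n\|_p=O(1/n)$ (Delyon and Delyon 1999; Cohen, Cuny and Lin 2014; see also Badea and Seifert 2016). We need the constant to be of order $\sqrt s$ once $n\ge s^{3/2}$. For symmetric Markov semigroups, this order follows from the sector estimate of Liskevich and Perelmuter (1995). Our $T$ is not symmetric, and Lemma 3 obtains a substitute by reducing the problem to a cycle of $N$ points.

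For complex $w$, write $w^*=\bar w|w|^{p-2}$, with $0^*=0$.

**Lemma 3.** *For $\varphi\in L^p(\pi)$, the number $Y=\int(\varphi-T\varphi)\varphi^*d\pi$ satisfies $|\operatorname{Im}Y|\le N\sqrt s\,\operatorname{Re}Y$.*

*Proof.* Put $\varphi_0=\varphi$ and $\varphi_j=P_j\varphi_{j-1}$ for $1\le j\le m$. For these $j$, the function $\varphi_j^*\in L^s(\pi)$ does not depend on $x_j$, so $\int(\varphi_j-\varphi_{j-1})\varphi_j^*\,d\pi=0$ by (2.1). Reading indices modulo $N$, we get
$$Y=\int\sum_{j=0}^m(\varphi_j-\varphi_{j-1})\varphi_j^*\,d\pi .$$
It therefore suffices to prove the inequality for $Z=\sum_{j=0}^m(w_j-w_{j-1})w_j^*$, where $w_0,\ldots,w_m$ are arbitrary complex numbers.

Write $w_j=|w_j|\xi_j$ with $|\xi_j|=1$, and put
$$a_j=|w_j|^{p/2},\qquad c_j=a_{j-1}^{2-2/s}a_j^{2/s},\qquad\zeta_j=\xi_{j-1}\bar\xi_j .$$
Then $Z=\sum_j(a_j^2-c_j\zeta_j)$, and $\operatorname{Re}Z=R_1+R_2$, where
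$$R_1=\sum_j(a_j^2-c_j),\qquad R_2=\sum_jc_j(1-\operatorname{Re}\zeta_j).$$
The weighted arithmetic–geometric mean inequality gives, as in Kittaneh and Manasrah (2010),
$$c_j\le\Big(1-\frac2s\Big)a_{j-1}^2+\frac2s\,a_{j-1}a_j=\Big(1-\frac1s\Big)a_{j-1}^2+\frac1s\,a_j^2-\frac1s(a_{j-1}-a_j)^2 .$$
Let $a=\min_ja_j$ and $D=\max_ja_j-a$. Around the cycle, $\sum_j|a_{j-1}-a_j|\ge2D$. Hence
$$R_1\ge\frac1s\sum_j(a_{j-1}-a_j)^2\ge\frac{4D^2}{Ns}.\tag{6.1}$$

Since $a\le\sqrt{c_j}\le a+D$, we have $0\le c_j-a^2\le2D\sqrt{c_j}$, and so
$$|\operatorname{Im}Z|\le a^2\Big|\sum_j\operatorname{Im}\zeta_j\Big|+2D\sum_j\sqrt{c_j}\,|\operatorname{Im}\zeta_j| .\tag{6.2}$$
Expanding $(\xi_j)$ in a discrete Fourier series shows that $\sum_j(1-\zeta_j)$ is a nonnegative combination of the numbers $1-\zeta$ with $\zeta^N=1$. Each of these satisfies $|\operatorname{Im}(1-\zeta)|\le(N/3)\operatorname{Re}(1-\zeta)$. The first term in (6.2) is therefore at most $(N/3)R_2$.

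By the Cauchy–Schwarz inequality, the bound $(\operatorname{Im}\zeta_j)^2\le2(1-\operatorname{Re}\zeta_j)$ and (6.1), the second term is at most
$$2D\sqrt{2NR_2}\le N\sqrt{2sR_1R_2}\le N\sqrt{s/2}\,(R_1+R_2).$$
Finally, $1/3+\sqrt{s/2}\le\sqrt s$ for $s\ge2$. □

The next proof passes from continuous to discrete time by the depoissonization method of Jacquet and Szpankowski (1998).

**Lemma 4.** *If $n\ge s^{3/2}$, then $\|(I-T)T^n\|_p\le C\sqrt s/n$.*

*Proof.* For $t\ge2$, put $\beta_t=\arctan\{1/(N\sqrt t)\}$, so that $\beta_t\ge c/\sqrt t$. If $|\arg z|\le\beta_s$, Lemma 3 gives $\operatorname{Re}\int z(T\varphi-\varphi)\varphi^*d\pi\le0$ for all $\varphi$. That is, $z(T-I)$ is dissipative on $L^p(\pi)$. A bounded dissipative operator generates a contraction semigroup (Lumer and Phillips 1961), so
$$\|e^{z(T-I)}\|_p\le1\qquad(|\arg z|\le\beta_s).\tag{6.3}$$
Cauchy's estimate on the disc of radius $|z|\sin(\beta_s/2)$ about $z$ then gives
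$$\|(I-T)e^{zT}\|_p\le C\sqrt s\,|z|^{-1}e^{\operatorname{Re}z}\qquad(|\arg z|\le\beta_s/2).\tag{6.4}$$

We claim that, in the remaining directions,
$$\|e^{zT}\|_p\le e^{|z|(1-c/s)}\qquad(|\arg z|\ge\beta_s/2).\tag{6.5}$$
Write $\beta=|\arg z|$, and note that $\|e^{zT}\|_1\le e^{|z|}$ for all $z$. There are three cases.

If $\beta_s/2\le\beta\le\beta_s$, then (6.3) gives the bound $e^{|z|\cos\beta}$, and $1-\cos\beta\ge c/s$.

If $\beta_s<\beta\le\beta_2$, then $\beta=\beta_t$ for some $2\le t<s$. By (6.3) with $t$ in place of $s$, the norm of $e^{zT}$ on $L^{t/(t-1)}(\pi)$ is at most $e^{|z|\cos\beta_t}\le e^{|z|(1-c/t)}$. Riesz–Thorin interpolation between this space and $L^1(\pi)$, with weight $t/s$ on the former, gives (6.5).

If $\beta>\beta_2$, we use $L^2(\pi)$, where the $P_j$ are orthogonal projections. With $\varphi_j$ as in Lemma 3,
$$\|\varphi-T\varphi\|_2^2\le m\sum_{j=1}^m\|\varphi_{j-1}-\varphi_j\|_2^2=m\big(\|\varphi\|_2^2-\|T\varphi\|_2^2\big).$$
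Expanding the squares shows that this is equivalent to $\|NT\varphi-\varphi\|_2\le m\|\varphi\|_2$. Hence
$$\|e^{zT}\|_2\le\exp\{(\operatorname{Re}z+m|z|)/N\}\le e^{|z|(1-c)}.$$
Interpolation with $L^1(\pi)$, with weight $2/s$ on $L^2(\pi)$, completes the proof of (6.5).

By Cauchy's formula, $(I-T)T^n$ is $n!$ times the average of $z^{-n}(I-T)e^{zT}$ over the circle $|z|=n$. We have $n!/n^n\le C\sqrt n\,e^{-n}$, and the average of $e^{\operatorname{Re}z-n}$ over this circle is at most $C/\sqrt n$. Thus (6.4) and (6.5) give
$$\|(I-T)T^n\|_p\le C\sqrt s/n+C\sqrt n\,e^{-cn/s}.$$
When $n\ge s^{3/2}$ we have $n/s\ge n^{1/3}$, so the last term is at most $C/n$. □

The last step converts a bound on time differences into a bound on a single update, in the spirit of gradient estimates for random walks on graphs (Dungey 2008).

**Theorem 8.** *There is a constant $C$, depending only on $m$, such that for all $s\ge2$, $n\ge1$, $1\le i\le m$ and real $h\in L^p(\pi)$,*
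$$\|(I-P_i)T^nh\|_p\le Cs^{3/4}n^{-1/2}\|h\|_p .$$

*Proof.* The left-hand side is at most $2\|h\|_p$, so we may assume that $n\ge s^{3/2}$. For $1<p\le2$, the space $L^p$ satisfies (Ball, Carlen and Lieb 1994)
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2 .$$
Put $\varphi_0=T^nh$ and $\varphi_j=P_j\varphi_{j-1}$. Take $x=(\varphi_{j-1}+\varphi_j)/2$ and $y=(\varphi_{j-1}-\varphi_j)/2$. Since $\|x\|_p\ge\|P_jx\|_p=\|\varphi_j\|_p$ and $p-1\ge1/s$,
$$\|\varphi_{j-1}-\varphi_j\|_p^2\le2s\big(\|\varphi_{j-1}\|_p^2-\|\varphi_j\|_p^2\big).$$
Summing over $j$ and applying Lemma 4 gives
$$\sum_{j=1}^m\|\varphi_{j-1}-\varphi_j\|_p^2\le4s\,\|h\|_p\,\|(I-T)T^nh\|_p\le C\frac{s^{3/2}}{n}\|h\|_p^2 .$$
Because $(I-P_i)\varphi_i=0$, we have
$$\|(I-P_i)\varphi_0\|_p\le2\|\varphi_0-\varphi_i\|_p\le2\sum_{j=1}^m\|\varphi_{j-1}-\varphi_j\|_p ,$$
and the Cauchy–Schwarz inequality finishes the proof. □
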